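# The Trade-off between Training Samples and Observations, up to Logarithmic Factors, in Sequential Distribution-Free Classification by Order Statistics

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A string of independent scalar observations is to be assigned to one of two classes whose continuous distributions are known only through training sets. Suppose that some rule based on order statistics, designed with full knowledge of the two distributions, succeeds with $n$ training samples per class and an average of $m\le n$ observations. It is shown that one sequential procedure, which knows neither the distributions nor $n$ and $m$, succeeds with $N=\lambda n$ training samples per class and

$$\max\{m,\ m^{3/2}/\lambda,\ m^2/\lambda^3,\ m^2/\lambda^4\}$$

observations, up to logarithmic factors, provided the number of observations required is at most $N$. For $m$ above an absolute constant, no procedure averaging at most $N$ observations can improve this worst-case bound by more than logarithmic factors. In this range, therefore, matching the informed rule's number of observations costs about $\sqrt m$ times its training set, while using its training set costs about $m^2$ observations. The procedure uses random bins and is allowed to withhold a decision. Its probability of a wrong decision is below a specified value for every pair of continuous distributions.

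## CHAPTER I. INTRODUCTION

### I.1 The Classification Problem

Two pattern classes have continuous distribution functions $F_1,F_2$ on the real line. A training set is available from each. Observations $Z_1,Z_2,\dots$ from one of the classes are taken until a decision is made. All samples are independent.

When the densities are known, the problem is solved by Wald's sequential probability ratio test (SPRT). For unknown densities Poage [1] proposed two substitutes. One places thresholds at order statistics. The other runs the SPRT with densities estimated on *random bins*, whose boundaries are training samples. He concluded that the size of the training set should limit what such procedures can do, but did not determine the limit. The present report asks how many training samples and how many observations it costs not to know the distributions, when nothing is assumed about their shape.

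### I.2 The Standard of Comparison

The SPRT itself cannot serve as the standard. Two classes may have disjoint supports so finely interleaved that a training set of a given size is useless, although one observation suffices when the densities are known. The standard used here is the best that can be done with order statistics.

An *order rule* is a sequential rule, possibly randomized, that uses only the relative order of the labelled training samples and the observations taken so far. For integers $1\le m\le n$, let $\mathcal C(n,m)$ be the set of pairs $(F_1,F_2)$ for which some order rule with $n$ training samples per class has, under each class,

i) probability at least $3/4$ of a correct decision, and

ii) an expected number of observations at most $m$.

**This rule may be designed for the particular pair.** Probabilities always include the drawing of the training sets.

### I.3 Statement of Results

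For a training size $N$ put $\lambda=N/n$ and

$$M_*=\max\{m,\ m^{3/2}/\lambda,\ m^2/\lambda^3,\ m^2/\lambda^4\}.$$

| Training ratio | $\lambda\le1$ | $1\le\lambda\le m^{1/4}$ | $m^{1/4}\le\lambda\le m^{1/2}$ | $\lambda\ge m^{1/2}$ |
|---|---|---|---|---|
| $M_*$ | $m^2/\lambda^4$ | $m^2/\lambda^3$ | $m^{3/2}/\lambda$ | $m$ |

The letters $c,C$ denote positive absolute constants, not always the same.

**Theorem 1.** For every $N\ge3$ and $0<\delta\le1/4$ there is an order rule with $N$ training samples per class, depending only on $N$ and $\delta$, with the following properties under either class.

i) For every continuous pair, the probability of a wrong decision is at most $\delta$. The rule may end without a decision.

ii) If the pair is in $\mathcal C(n,m)$ and
$$M=M_*\,[C\log(M_*\delta^{-1}\log N)]^C\le N,$$
then with probability at least $1-\delta$ the correct decision is made within $M$ observations.

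**Theorem 2.** There is an absolute constant $m_0$ for which the following holds. Let $m_0\le m\le n$, and let $1\le M\le N$ be integers. Consider a rule of any kind with $N$ training samples per class, which may depend on $n$ and $m$. Suppose that for every pair in $\mathcal C(n,m)$, and under each class, it is correct with probability at least $3/4$ and averages at most $M$ observations. Then
$$M\ge M_*/(C\log m)^C .$$

Apart from the term $\log\log N$ in Theorem 1, the training sizes enter these bounds only through their ratio. The theorems therefore remain informative when the training sets are far larger than the string to be classified.

### I.4 Earlier Work

Gutman [2] studied classification from training sequences on a fixed finite alphabet, and Haghifam, Tan and Khisti [3] gave a sequential version. Hsu and Shekhar [4] give a nonparametric sequential test, assuming that a prescribed family contains a separating classifier.

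Gerber and Polyanskiy [5] found the minimax trade-off between training samples and observations for smooth, Gaussian sequence and discrete families with a prescribed separation. Kumar, Pote and Scarlett [6] allow unequal training sets in the discrete case. No family of densities is prescribed here. Learning a score on part of the data and testing it on the rest follows Gerber, Han and Polyanskiy [7].

The idea of competing with an invariant rule that knows the distributions is taken from Acharya et al. [8]. They treat unordered symbols and sequences of equal length, with an upper bound of about $n^{3/2}$ and a lower bound of about $n^{7/6}$. On the line, Diakonikolas, Kane and Nikishkin [9] found the minimax sample size for testing closeness on $k$ intervals. Their three-point construction and their use of Ramsey's theorem are adapted in Chapter IV.

The information in the ranks of two samples was studied asymptotically, for a fixed pair, by Berk and Savage [10] and Hájek [11]. A bound valid for all pairs at a finite sample size is needed here.

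### I.5 General Outline

Chapter II shows that whenever an order rule succeeds, the difference of the densities has a certain amount of local energy at some scale. Chapter III finds this energy with random bins and proves Theorem 1. Chapter IV proves Theorem 2. In each chapter a logarithmic parameter, $J$ or $L$, is named, and $x\lesssim y$ means $x\le (CJ)^Cy$ or $x\le(CL)^Cy$.

## CHAPTER II. THE INFORMATION IN AN ORDERING

### II.1 Notation

For any $\nu>0$, the map $x\mapsto\nu(F_1(x)+F_2(x))/2$ preserves the order of the samples almost surely. It gives classes 1 and 2 the densities $(1-h)/\nu$ and $(1+h)/\nu$ on $[0,\nu]$, where $|h|\le1$ and $\int h=0$. Set $h=0$ elsewhere and $H(x)=\int_0^xh$.

The classes are labelled $-1$ and $+1$. A *sample of rate $r$* contains independent Poisson$(r\nu/2)$ numbers of points from the two classes. It is a Poisson process of rate $r$ in which a point at $x$ has a label of mean $h(x)$. Its *word* is the sequence of labels read from left to right.

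For an interval $B$, let $\mathcal D(B)$ be the Kullback–Leibler divergence of the word of a unit-rate sample on $B$ from the word obtained when $h=0$. By independence and data processing, $\mathcal D$ is subadditive over partitions. Also $\mathcal D(B)\le|B|$.

### II.2 From a Rule to a Divergence

**Lemma 1.** Let $h$ be fixed or drawn from a prior. Suppose a rule uses at most $n$ training samples per class and at most $m\le n$ observations, and is correct with probability at least $3/5$ under each class. Then in a Poisson sample of mean size $\nu'\ge Cn$, the divergence of the labels from fair coin tosses, given the positions, is at least $c\nu'/m$. For an order rule the same bound holds for the divergence of the word.

*Proof.* Take $T\ge4an$ labelled points in random order, where $a$ is a large integer constant. Let $R$ be their positions, or their ranks in the case of an order rule. With $\sigma_j$ the labels and Ent the entropy, put
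$$c_j=\log2-\operatorname{Ent}(\sigma_j\mid\sigma_1,\dots,\sigma_{j-1},R).$$
The sum $D_T$ of the $c_j$ is the divergence in question. (The word is independent of the ranks.) By exchangeability $c_j$ is nondecreasing, so $c_{2an}\le2D_T/T$.

Display $R$, the first $an$ labels, and the next $am$ labels multiplied by a sign $\theta$. Call the resulting law $\mathbb P_\theta$. Let $\mathbb P_0$ be the law when these $am$ labels are replaced by fair coins. The chain rule gives
$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0)\le am\,c_{2an}\le 2amD_T/T.$$

Except with probability $1/20$, the first $an$ points contain $n$ of each class, and $m$ of the next $am$ points display $+1$. The latter come from the class labelled $\theta$. Applying the rule shows that $\mathbb P_+$ and $\mathbb P_-$ are at total variation distance at least $1/10$. Pinsker's inequality gives $D_T\ge cT/m$. Now average over a Poisson $T$. ∎

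A sequential rule as in Section I.2 is brought under this lemma by stopping it after $20m$ observations and allowing it $20n$ training samples. It is then correct with probability at least $0.7$.

### II.3 Words with Little Information

The *scales* $u,d$ range over $1,2,4,\dots$. Let $P_t$ be convolution with the Cauchy density $t/(\pi(t^2+x^2))$. It is self-adjoint, and for $f\ge0$ and $s\le t$,

$$P_sP_t=P_{s+t},\qquad (s/t)P_tf\le P_sf\le(t/s)P_tf.\tag{II.1}$$

Over a distance $O(t)$ the function $P_tf$ changes by a bounded factor, and it dominates a constant times the average of $f$ over such a distance.

For a function $\Phi$ with values in a Hilbert space, define
$$\omega_d(\Phi)(x)^2=\frac1d\int_{-d}^d\|\Phi(x+s)-\Phi(x)\|^2ds,\qquad e_d(\Phi)=P_{d^2}[\omega_d(\Phi)^2].$$
Comparing $\Phi(x)$ and $\Phi(x+s)$ through an intermediate point gives, for $u\le d$,

$$\omega_u(\Phi)^2\le C\omega_d(\Phi)^2+CP_u[\omega_d(\Phi)^2],\qquad P_{d^2}[\omega_u(\Phi)^2]\le Ce_d(\Phi).\tag{II.2}$$

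The square in $P_{d^2}$ has a simple meaning. Counting $d^2$ sample points measures distance with an error of about $d$, so an order rule can follow an oscillation of width $d$ only over a length of about $d^2$.

**Lemma 2.** Let $\ell$ be a power of 4 and $J=2+\log_4\ell$. Let $h$ be supported in $[0,\ell]$, with $|h|\le1$ and not necessarily of mean zero. Put
$$q=\max_{d\le\sqrt\ell}d^{-1}\|e_d(H)\|_{L^2}.$$
If $q\le(CJ)^{-C}$, then $\mathcal D([0,\ell])\le CJ$.

The proof writes the law of the word as a vector of iterated integrals, as in Chen [12]. A product of two rough functions is then estimated scale by scale, in the manner of Bony [13].

*Proof.* All scales are at most $\sqrt\ell$. Write $w_d=\omega_d(H)^2$ and $e_d=e_d(H)$. Since $e_d$ changes by a bounded factor over a distance $d^2$, we have $\sup e_d\le Cq$.

*Step 1: a differential equation.* For a binary string $v$ of length $k$, put
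$$V(x)_v=e^{-x}\int_{0<x_1<\dots<x_k<x}\ \prod_{i:v_i=1}h(x_i)\,dx_1\cdots dx_k .$$
Regard $V(x)$ as a square-summable vector indexed by strings. Let $a_0,a_1$ be the isometries that append 0 and 1. Extend $V$ by $V(0)$ to $x<0$. Then
$$V'=Y+h\,a_1V,\qquad Y=1_{x>0}(a_0-1)V.$$
Thus $\|V'\|\le3\|V\|$, and $K=\sup\|V\|\ge1$ is attained on $[0,\ell]$.

Let $p_k(t)=e^{-t}t^k/k!$. Given $k$ points, the Walsh coefficients of the likelihood ratio of the word are $V(\ell)_v/p_k(\ell)$. By Parseval's identity and Jensen's inequality,
$$\mathcal D([0,\ell])\le\sum_kp_k(\ell)\log\frac{K^2}{p_k(\ell)^2}\le2\log K+CJ.$$
It suffices to prove $K\lesssim1$. Put $\Psi(x)=\int_0^xhV$.

*Step 2: $\Psi$ in terms of $V$.* Let $\Phi^u$ be the convolution of $\Phi$ with a fixed smooth probability density, rescaled to $[-u/2,u/2]$. Then
$$\|\Phi-\Phi^u\|+u\|(\Phi^u)'\|\le C\omega_u(\Phi).$$
Decompose
$$H=H^d+\sum_{2\le u\le d}H_u+R,\qquad H_u=H^{u/2}-H^u,\qquad R=H-H^1 .$$
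The kernel defining $H_u$ has mean zero. Hence $H_u(x)^2+u^2H_u'(x)^2\le Cw_u(x')$ whenever $|x'-x|\le u/2$, and so this quantity is also at most $CP_uw_u(x)$.

For $u\ge2$,
$$VH_u'=(V^uH_u)'+r_u,\qquad r_u=(V-V^u)H_u'-(V^u)'H_u.$$
Using the differential equation and $h=(H^1)'+R'$,
$$VR'=(VR-\tfrac12R^2a_1V)'+r_1,\qquad r_1=-RY-R(H^1)'a_1V+\tfrac12R^2a_1V'.$$

Put $z_1=\|Y\|+K\omega_1(H)$ and $z_u=\omega_u(V)$ for $u\ge2$. Set these to zero outside $[-\sqrt\ell,\ell+\sqrt\ell]$, where all the $r_u$ vanish. Then $\|r_1\|\le Cw_1^{1/2}z_1$, and $\|r_u\|\le Cu^{-1}(P_uw_u)^{1/2}z_u$ for $u\ge2$. Define
$$\rho(x)=\sum_u\Big(\int_{x-1}^{x+1}\|r_u\|\Big)^2,$$
a bounded function of compact support. By Cauchy–Schwarz, its $u$-th term is at most $Cu^{-2}(P_uw_u)(P_1z_u^2)$. Therefore

$$\int\rho\lesssim\sum_uu^{-2}\int w_u\,P_u[z_u^2].\tag{II.3}$$

The decomposition also gives
$$\Psi'=V(H^d)'+\Gamma_d'+\sum_{u\le d}r_u,\qquad\|\Gamma_d\|\le CK\sum_{u\le d}w_u^{1/2}.$$
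Integrate this over a distance at most $d$, square, apply $P_{d^2}$, and use (II.2). The result is

$$e_d(\Psi)\lesssim K^2e_d+d^2P_{d^2}\rho.\tag{II.4}$$

*Step 3: $V$ in terms of $\Psi$.* Variation of constants gives
$$V(x)=V_0(x)+\int_0^\infty U(t)\Psi'(x-t)\,dt,\qquad U(t)=\sum_ip_i(t)a_0^ia_1,$$
where $V_0(x)=e^{\max(x,0)(a_0-1)}V(0)$.

The isometries $a_0^ia_1$ have orthogonal ranges. Moreover $\int p_i=1$, and $\sum_i(p_i^{(j)})^2/p_i=j!/t^j$ for $j=0,1,2$. Cauchy–Schwarz then gives

$$\Big\|\int_0^\infty U^{(j)}(t)\phi(t)\,dt\Big\|^2\le C\int_0^\infty\frac{\|\phi(t)\|^2}{(1+t)^j}\,dt .\tag{II.5}$$

For the part $t\le1$, use $U^{(j)}=(a_0-1)^jU$ and the case $j=0$. Similarly $\|V_0\|\le1$ and $\|V_0'(x)\|^2\le\min(4,1/x)$ for $x>0$.

Take a smooth $\chi_1$ equal to 1 on $[0,4]$ and to 0 beyond 8. For $d\ge2$ let $\chi_d(t)=\chi_1(t/d^2)-\chi_1(4t/d^2)$, which is supported in $[d^2,8d^2]$. On $x\le4\ell$,
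$$V=V_0+\sum_dV_d,\qquad V_d=(\chi_dU)*\Psi'.$$

Let $\kappa$ be any of the kernels $\chi_dU$, $d\chi_dU'$ and $d(\chi_dU)'$ on $t\ge0$. Integration by parts gives
$$\kappa*\Psi'=\kappa*(\Psi^d)'+\kappa'*(\Psi-\Psi^d)+\kappa(0)(\Psi-\Psi^d).$$
Both $\kappa$ and $d\kappa'$ are sums of bounded multiples of $d^jU^{(j)}$, $j\le2$, supported where $1+t$ is comparable to $d^2$. Also $\kappa(0)=0$ for $d\ge2$. So (II.5) yields

$$\begin{aligned}\|V_d\|^2+d^2\|(a_0-1)V_d\|^2&\lesssim e_d(\Psi)+1_{d=1}\,\omega_1(\Psi)^2,\\ d^2\|V_d'\|^2&\lesssim e_d(\Psi)\qquad(d\ge2).\end{aligned}\tag{II.6}$$

For $u\ge2$, bound $\omega_u(V_d)$ by the size of $V_d$ if $d\le u$, and by its derivative if $d>u$. For $u=1$, use the bound on $(a_0-1)V_d$. The contribution of $V_0$ to $z_u^2$ is at most $Cf_u$, where $f_u(x)=\min(1,u^2/|x|)\le CP_{u^2}f_u(x)$. Hence

$$P_u[z_u^2]\lesssim P_{u^2}f_u+1_{u=1}K^2e_1+\sum_d\min(1,u^2/d^2)\,P_ue_d(\Psi).\tag{II.7}$$

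*Step 4: closing the estimates.* Substitute (II.7) and (II.4) in (II.3). The first term of (II.7) contributes $u^{-2}\int e_uf_u\le Cq$, because $\|f_u\|_2\le Cu$. The second contributes at most $CK^2\|e_1\|_2^2\le CK^2q^2$. The remaining terms are

$$\frac1{\max(u,d)^2}\Big(K^2\int w_uP_{u+d^2}w_d+d^2\int\rho\,P_{u+d^2}w_u\Big).\tag{II.8}$$

If $d\ge u$, then (II.1) and (II.2) bound the first integral by $C\|e_d\|_2^2\le Cq^2d^2$. They also give $P_{u+d^2}w_u\le Ce_d\le Cq$.

If $d<u$, then (II.1) gives $P_{u+d^2}w_u\le C(u/d)^2q$, and
$$\|P_{d^2}w_u\|_2^2=\int w_uP_{2d^2}w_u\le(u/d)^2\|e_u\|_2^2.$$
The first integral is then at most $C\|P_{d^2}w_u\|_2\|e_d\|_2\le Cq^2u^2$.

In both cases (II.8) is at most $C(K^2q^2+q\int\rho)$. Thus $\int\rho\lesssim qK^2+q\int\rho$, and the smallness of $q$ gives $\int\rho\lesssim qK^2$.

By (II.4), $e_d(\Psi)\lesssim qK^2$ everywhere. By (II.6), $\int_x^{x+1}\|V\|^2\lesssim1+qK^2$ for $x\le\ell$. Since $\|V\|$ changes by at most a factor $e^3$ over a unit distance, $K^2\lesssim1+qK^2$. Hence $K\lesssim1$. ∎

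### II.4 Where the Information Lies

A *block* is an interval $[i4^j,(i+1)4^j)$ with $j\ge0$. For blocks $b\subset B$ with $|b|=d^2$, define
$$e(b,B)=d^{-3}\iint_{x\in b,\ y\in B,\ 0<y-x\le d}(H(y)-H(x))^2\,dx\,dy,\qquad Q(B)=\sum_{b\subset B}e(b,B)^2 .$$

**Theorem 3.** For each $m$ there is a power of four $\ell\le Cm\log2m$ with the following property. Let the pair be in $\mathcal C(n,m)$, and let $\nu\ge Cn$ be a multiple of $\ell$. Then there are a scale $d\le\sqrt\ell$ and a family of distinct blocks $b$ of length $d^2$, each contained in a block $B_b\subset[0,\nu]$, such that

$$\sum_b\min(1,e(b,B_b))^2\ge\frac{\nu/m}{(C\log2m)^C},\tag{II.9}$$

$$|H(y)-H(x)|\le C\sqrt d\quad\text{for }x,y\in B_b,\ |x-y|\le d.\tag{II.10}$$

One further lemma is needed for the proof.

**Lemma 3.** Suppose $|B|\le\ell$, $J=2+\log_4\ell$, and $Q(B)\le\tau\le1$.

a) If $x,y\in B$ and $|x-y|\le d\le\sqrt{|B|}$, then $|H(y)-H(x)|\le C\tau^{1/6}\sqrt d$.

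b) If $\tau\le(CJ)^{-C}$, then $\mathcal D(B)\le CJ$.

*Proof.* a) A subinterval of $B$ whose length is a scale $u\le d$ meets at most two blocks of length $u^2$. The variance of $H$ on it is therefore at most $2u\sqrt\tau$. So the means of $H$ on nested intervals of lengths $u/2$ and $u$ differ by at most $C\tau^{1/4}\sqrt u$.

On a unit interval, a 1-Lipschitz function of variance $v$ stays within $2v^{1/3}$ of its mean. Take an interval of length $d$ containing $x$ and $y$, and sum these bounds along nested intervals shrinking to each point.

b) Let $H_B$ be the integral of $h1_B$, and let $b$ be any block of length $d^2\le|B|$. In $d^{-2}\int_b\omega_d(H_B)^2$, pairs of points inside $B$ contribute at most $e(b,B)+e(b^-,B)$. Here $b^-$ is the preceding block, and terms for blocks outside $B$ are zero. By a), pairs with a point outside $B$ contribute at most $C\tau^{1/3}$, and they do so for at most four blocks. Young's inequality for sequences gives
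$$d^{-2}\|e_d(H_B)\|_2^2\le C\sum_b\Big(d^{-2}\int_b\omega_d(H_B)^2\Big)^2\le C\tau^{2/3}.$$
Lemma 2 now applies. ∎

*Proof of Theorem 3.* Take $\tau=(CJ)^{-C}$ as in Lemma 3b, and call a block of length at most $\ell$ *bad* if $Q(B)>\tau$. Starting from the blocks of length $\ell$, divide every bad block into four until only good blocks and unit blocks remain. Each remaining block has $\mathcal D\le CJ$.

If there are $s$ minimal bad blocks, there are at most $Js$ bad blocks. Lemma 1 and subadditivity give
$$c\nu/m\le\mathcal D([0,\nu])\le CJ(\nu/\ell+3Js).$$
Let $\ell$ be the least power of four above a large constant times $m\log2m$. Then $s\ge c\nu/(mJ^2)$.

The minimal bad blocks are disjoint, and each satisfies $\sum_{b\subset B}\min(1,e(b,B))^2\ge\tau$. Selecting the best of at most $J$ scales proves (II.9). The four quarters of a minimal bad block are good, so Lemma 3a gives (II.10). For a unit block, (II.10) follows from $|h|\le1$. ∎

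## CHAPTER III. A SEQUENTIAL PROCEDURE USING RANDOM BINS

### III.1 The Algorithm

Half of each training set is set aside as reference samples $Y_i^1,Y_i^2$. The rest is divided into $\lceil\log_2(4/\delta)\rceil$ equal parts.

**1.) Calculations with the training samples.** The following is done in every part, for every choice of powers of two $k,d,s,L$ in $[N^{-C},N^C]$ with $d,L\ge1$.

a) Take from the part disjoint labelled samples of Poisson size: one of mean $k$, and $2L+1$ of mean $s$. If the part is exhausted, use the score zero.

b) The first sample cuts the line into bins. Collect these, from left to right, into *groups* of $d$ bins, the last possibly shorter.

c) Let $S_j(I)$, $0\le j\le2L$, be the sum of the labels in bin $I$ of the $j$-th of the other samples. For a group $G$ let
$$T_G=\operatorname*{median}_{1\le j\le L}\ \sum_{I\in G}S_{2j-1}(I)S_{2j}(I).$$

d) Let $\theta$ be $-\infty$ or a power of two in $[N^{-C},N^C]$. For each such $\theta$, *keep* the groups with $T_G\ge\theta$. Form the score $g$ that equals $S_0(I)$ on each bin of a kept group and zero elsewhere.

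**2.) The sequential test.** For each score $g$ and each power of two $t\le N/2$, divide the observations into batches of $t$. For batch $j$ put
$$\xi_j^2=\operatorname{sign}\sum_i\big(g(Z_i)-g(Y_i^1)\big),\qquad\xi_j^1=\operatorname{sign}\sum_i\big(g(Y_i^2)-g(Z_i)\big).$$
Let $A$ be $2/\delta$ times the number of pairs $(g,t)$. Decide class $a$ as soon as $\prod_j(1+\xi_j^a/2)\ge A$ for some $(g,t)$. Stop without a decision if the reference samples run out.

Only the order of the data is used.

### III.2 Accuracy of the Scores

The quality of a score is measured by
$$\gamma(g)=\frac{(\int gh)_+^2}{\nu\int g^2},\qquad\gamma(0)=0 .$$
In this chapter $L$ is the least power of two above $C_0\log(M_*/\delta)$, where $C_0$ is a large constant.

**Lemma 4.** Under the assumptions of Theorem 1 ii), each part yields, with probability at least $1/2$, a score with $\gamma(g)\gtrsim1/M_*$.

*Proof.* Let $\nu$ be the least power of two above $nL^{C_1}$, with $C_1$ large. Let $r$ be the greatest power of two not exceeding $\min(N/(\nu L^3),\sqrt m)$. Then $r\gtrsim\min(\lambda,\sqrt m)$, so it suffices to obtain

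$$\gamma(g)\gtrsim\min\{1/m,\ r/m^{3/2},\ r^3/m^2,\ r^4/m^2\}.\tag{III.1}$$

The constants are chosen in the order $C_1$, $C_0$, and then the $C$ of Theorem 1. They can be chosen so that $\nu/m$ and $r\nu/m$ exceed any required fixed power of $L$. When $r<1$ the same holds for $r^3\nu/m$, because $r^3\nu/m\gtrsim\lambda^2N/m\ge N/M_*$.

The scales used below, as well as $r$ and $1/r$, are at most $(LM_*)^C$. Call a quantity *negligible* if it is at most $\nu(LM_*)^Ce^{-L/4}$. By the choice of $C_0$, such a quantity is smaller than $\nu$ divided by any required fixed power of $LM_*$. Each application of Markov's or Chebyshev's inequality below is made with failure probability $1/100$.

We use $s=r\nu$ and $k=\nu/d$, for a scale $d\ge1/r$. The cut points then have rate $1/d$ and the other samples have rate $r$. The expected number of training samples used is at most $4N/L^2$, while a part has at least $N/L$ from each class. So the part is exhausted with probability at most $1/100$. Since $M_*\le N$ implies $n\le N^{5/4}$, the parameters lie in the permitted range.

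*Step 1: a score from given bins.* Write $h(I)=\int_Ih$, and call $h(I)^2/d$ the *energy* of the bin $I$. Let $\varepsilon_G$ be the total energy of group $G$. Call a group *regular* if all its bins have length at most $dL$.

An irregular group has at most $d$ bins, the longest of which exceeds $dL$. For $j\le3$, the expected sum of $|I|^j$ over bins longer than $dL$ is at most $C\nu(dL)^je^{-L}$. By Markov's inequality, the irregular groups therefore contribute negligibly to the energy and to $\int g^2$. Their contribution to $\int gh$ is at most the square root of $\nu$ times a negligible quantity. They may be ignored.

Suppose the regular kept groups have $k'$ bins and energy $W$. The count $S_0(I)$ has mean $rh(I)$ and variance $r|I|$. Hence, on these bins,
$$E\!\int gh=rdW,\qquad\operatorname{Var}\!\int gh\le rd^2LW,\qquad E\!\int g^2\le k'rd^2L^2+r^2d^2LW .$$
In every case below $rW\ge400L$, and $W$ is at least $\nu(LM_*)^{-C}$. Chebyshev's and Markov's inequalities then give

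$$\nu\gamma(g)\gtrsim\min(W,\ rW^2/k').\tag{III.2}$$

The total number of bins is $\lesssim\nu/d$.

*Step 2: the scale of Theorem 3 is less than $1/r$.* Call that scale $u$. Take $d=1/r$ and keep all groups. By (II.2) and (II.9),
$$\int\omega_d(H)^2\ge c\int\omega_u(H)^2\ge c\sum_be(b,B_b)\gtrsim\nu/m .$$

Extend the cut process to the whole line, which leaves the bin energies unchanged. By the Mecke formula [14], the intensity of bins $(x,y)$ is $d^{-2}e^{-(y-x)/d}$. The bins of length at most $d$ thus have expected total energy at least $\frac16d^{-2}\int\omega_d(H)^2\gtrsim r^2\nu/m$.

Sort these bins by the cell of length $d$ containing their left endpoint. Each cell contributes at most $4d$, and nonadjacent cells are independent. The variance is therefore at most $12d$ times the mean. Since $r^3\nu/m$ is large, $W\gtrsim r^2\nu/m$. With $k'\lesssim r\nu$, (III.2) gives $\gamma\gtrsim r^4/m^2$.

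*Step 3: otherwise, the groups capture the energy.* Now take $d$ to be the scale of Theorem 3. For each block $b$ of that theorem, let $\varepsilon_b$ be the total energy of the bins $(x,y)$ with $x\in b$, $y\in B_b$ and $y-x\le d$. By (II.10) each such bin has energy at most $C$. With $e_b=e(b,B_b)$, the Mecke formula gives
$$e_b/3\le E\varepsilon_b\le e_b,\qquad E\varepsilon_b^2\le Ce_b+e_b^2 .$$
The term $Ce_b$ accounts for equal or adjacent bins.

By Cauchy–Schwarz, $(E\varepsilon_b)^2\le E\min(1,\varepsilon_b)\,E(\varepsilon_b+\varepsilon_b^2)$. It follows that
$$E[\min(1,\varepsilon_b)^2]\ge c\min(1,e_b)^2.$$
These truncated variables lie in $[0,1]$, and each is independent of all but its neighbors. The variance of their sum is at most three times its mean. By (II.9) and Chebyshev's inequality, the sum is $\gtrsim\nu/m$.

The number of blocks containing more than $dL$ cut points is negligible. The bins counted in any other block lie in at most $L+1$ groups. The function $\varphi(x)=\min(x,x^2)$ is increasing and superadditive, so

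$$\sum_{G\text{ regular}}\varphi(\varepsilon_G)\gtrsim\nu/m.\tag{III.3}$$

*Step 4: selection of groups.* Let $\varepsilon_0$ be the least power of two above $100L\sqrt d/r$.

Suppose first that the groups with $\varepsilon_G<\varepsilon_0$ carry half of the sum (III.3). Keep all groups. Then $W\gtrsim\nu/(m\min(1,\varepsilon_0))$ and $k'\lesssim\nu/d$. So (III.2) gives $\gamma\gtrsim\min(1/m,r^3/m^2)$.

Suppose instead that the groups with $\varepsilon_G\ge\varepsilon_0$ carry half. These energies lie between $1/\sqrt m$ and $d^2L^2$, a range containing at most $CL$ powers of two. Hence for some power of two $\varepsilon\ge\varepsilon_0$,
$$\sum_{G\text{ regular},\ \varepsilon_G\ge\varepsilon}\varepsilon_G\gtrsim\frac{\nu}{m\min(1,\varepsilon)} .$$
Take $\theta=r^2d\varepsilon/2$. For a regular group, each sum entering $T_G$, divided by $r^2d$, has mean $\varepsilon_G$. Its variance is at most
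$$dL^2/r^2+2L\varepsilon_G/r\le\varepsilon^2/10^4+\varepsilon\varepsilon_G/50 .$$
If $\varepsilon_G\ge\varepsilon$ or $\varepsilon_G\le\varepsilon/4$, such a sum falls on the wrong side of $\theta$ with probability below $0.09$. By Hoeffding's inequality, the median does so with probability at most $e^{-L/4}$.

The wrongly treated groups thus have negligible energy and a negligible number of bins. Consequently
$$W\gtrsim\frac{\nu}{m\min(1,\varepsilon)},\qquad k'\lesssim dW/\varepsilon.$$
Since $d\lesssim\sqrt m$, (III.2) gives
$$\gamma\gtrsim m^{-1}\min(1,r/d)\gtrsim\min(1/m,r/m^{3/2}).$$

This proves (III.1) in every case. The failure probabilities add up to less than $1/2$. ∎

### III.3 Proof of Theorem 1

Condition on the scores. If the observations come from class 1, the $\xi_j^2$ for a given $(g,t)$ are independent and symmetric. Thus $\prod_j(1+\xi_j^2/2)$ is a nonnegative martingale of mean one. By Ville's maximal inequality it ever reaches $A$ with probability at most $1/A$. A union bound shows that class 2 is decided with probability at most $\delta/2$. The other error is treated in the same way, and i) follows.

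For ii), Lemma 4 supplies a score with $\gamma=\gamma(g)\gtrsim1/M_*$, except with probability $\delta/4$. Suppose the observations come from class 2; the other case is symmetric. Then $g(Z_i)-g(Y_i^1)$ has mean $2\int gh/\nu$ and variance at most $2\int g^2/\nu$.

Let $t$ be the least power of two above $5/\gamma$. Chebyshev's inequality gives $\Pr(\xi_j^2=1)\ge0.9$, so $E(1+\xi_j^2/2)^{-1}\le0.8$. After $j$ batches the product is below $A$ with probability at most $A(0.8)^j$. This is at most $\delta/4$ for some $j\le C\log(\delta^{-1}\log N)$.

For a large enough constant in the theorem, $tj\le M/2\le N/2$, so the reference samples suffice. Adding the probability $\delta/2$ of a wrong decision completes the proof. ∎

## CHAPTER IV. LIMITS ON ALL PROCEDURES

### IV.1 A Family of Pairs

In this chapter $L=\lceil10^4\log m\rceil$ and $\mu=m/L^2$, and $m_0$ is as large as needed. Fix an integer $1\le d\le\sqrt\mu$ and a multiple $\nu$ of $4d^2L$ in $[n/16,n/8]$.

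Divide $[0,\nu]$ into pairs of *slots*, each slot of length $2d^2L$. The first slot of each pair is *active* with probability $p=d^2/\mu$, independently of the others. An active slot is divided into $d$ cells. On each cell, $h$ equals $\zeta/d$ on the left half and $-\zeta/d$ on the right half, with an independent fair sign $\zeta$. Elsewhere $h=0$.

Each active slot has $\int h^2=2L$. The number $s$ of active slots has mean $\bar s=\nu/(4\mu L)\ge L/64$. So $\bar s/2\le s\le2\bar s$ with probability at least $0.99$.

### IV.2 An Order Rule for the Family

**Lemma 5.** If $\bar s/2\le s\le2\bar s$, the pair is in $\mathcal C(n,m)$.

*Proof.* From half of the training set take two unit-rate samples. The first, $t_1<t_2<\cdots$, is used as a ruler. Except with probability $0.02$, the training samples suffice and the ruler has at most $2\nu$ points.

A *template* for an active slot starts at some $t_i$. It copies the $2d$ successive values of $h$ in that slot, each over $dL$ spacings of the ruler. Let $\mathcal G$ consist of all sums of templates with disjoint supports, at most one per active slot, placed in the order of their slots. Then
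$$|\mathcal G|\le(4e\nu/s)^s,\qquad\text{so}\qquad9\log(100|\mathcal G|)\le Ls/8 .$$

Start a template at the first ruler point after the left end of its own slot. By Kolmogorov's inequality, except with probability $C/L$, all its breakpoints lie within $dL/100$ of the true ones. Its squared $L^2$ error is then at most $0.12L$. With probability $0.99$ this holds for at least 99 percent of the active slots. The sum $g^*\in\mathcal G$ of these templates satisfies $\int(h-g^*)^2\le Ls$, and hence
$$\int(g^*h-g^{*2}/2)\ge Ls/2.$$

The rule chooses $\hat g\in\mathcal G$ to maximize
$$T(g)=\sum_i\big(\sigma_ig(X_i)-g(X_i)^2/2\big)$$
over the second sample $(X_i,\sigma_i)$. This choice uses only the order of the data. The variance of $T(g^*)$ is at most $CLs$, so $T(g^*)\ge Ls/4$ with probability $0.99$.

Since $|g|\le1$ and $e^x-1\le x+x^2$ for $|x|\le1$, the exponential formula for a Poisson process gives
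$$Ee^{T(g)/9}\le\exp\Big(\tfrac19\int(gh-g^2/4)\Big).$$
By a union bound, with probability $0.99$ every $g\in\mathcal G$ satisfies $T(g)\le\int(gh-g^2/4)+Ls/8$. Therefore $\int(\hat gh-\hat g^2/4)\ge Ls/8$. Using $a^2/b\ge a-b/4$ for $b>0$,
$$\gamma(\hat g)\ge\frac{Ls}{8\nu}\ge\frac1{64\mu}.$$

Finally, decide by the sign of
$$\sum_{i\le m/2}\big(2\hat g(Z_i)-\hat g(Y_i^1)-\hat g(Y_i^2)\big),$$
where the $Y_i^a$ are unused training samples. By Chebyshev's inequality this errs with probability at most $C/(m\gamma(\hat g))\le C/L^2$. The total error is below $1/4$. ∎

### IV.3 Proof of Theorem 2

Stop the given rule after $20M$ observations. It is still correct with probability at least $0.7$ on every pair in $\mathcal C(n,m)$. Averaged over the family of Section IV.1, it is correct with probability above $3/5$.

Let $r$ be a large absolute constant times $\lambda$, so that $r\nu$ is comparable to $N$. Let $D$ be the divergence of the labels of a sample of rate $r$, given the positions and with $h$ random. Lemma 1 gives

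$$M\ge cN/D.\tag{IV.1}$$

*Case 1: $\lambda\ge L^{-2}$.* Take $d=\min(\lceil r^2L^2\rceil,\lfloor\sqrt\mu\rfloor)$. By convexity $D\le rE\int h^2\lesssim N/m$, so $M\gtrsim m$.

For a second bound, note that $D$ is a sum over slots. Let $\tilde h$ be an independent copy of $h$. By Jensen's inequality and the second moment of the likelihood ratio, one slot contributes at most
$$\log E\exp\Big(r\int_{\rm slot}h\tilde h\Big)=\log\big[1+p^2(\cosh^d(2rL/d)-1)\big]\le\log\big[1+p^2(e^{2r^2L^2/d}-1)\big].$$
By the choice of $d$, either $r^2L^2/d\le1$ or $p\ge1/4$. In both cases the contribution is at most $32p^2r^2L^2/d$.

Summing over slots gives $D\lesssim\nu dr^2/m^2$, and so
$$M\gtrsim\frac{m^2}{\lambda d}.$$
Now $d\le\sqrt m$ and $d\lesssim\lambda^2$. Hence $M\gtrsim m^{3/2}/\lambda$ and $M\gtrsim m^2/\lambda^3\gtrsim m^2/\lambda^4$. This proves $M\gtrsim M_*$.

*Case 2: $\lambda<L^{-2}$.* Here $M_*=m^2/\lambda^4$. Take $d=1$.

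The rule is first converted to an order rule, following [9]. Let $\psi(x_1,\dots,x_T)$ be its probability of deciding class 2, where $T=2N+20M$. For distinct integers $a_i$, let $\bar\psi(a)$ be the average of $\psi$ over $\prod_i[a_i,a_i+1)$. Color each set of $T$ positive integers by the values of $\bar\psi$ on its orderings, rounded to multiples of $1/100$. By Ramsey's theorem there is an infinite set $\mathcal A$ on which the color is constant. That color defines an order rule.

Divide $[0,\nu]$ into very short equal intervals on which $h$ is constant. Map them linearly, in order, onto the intervals $[a,a+1)$ with $a\in\mathcal A$. Membership in $\mathcal C(n,m)$ is preserved. With probability $0.99$ the $T$ points lie in different intervals. So the order rule is correct with probability at least $0.68$ for each pair covered by Lemma 5, and above $3/5$ on average. Thus (IV.1) holds with $D$ the divergence of the word.

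Divide $[0,\nu]$ into at most $4r\nu$ stretches, each consisting of whole pairs of slots and having length between $1/(4r)$ and $1/r$. This is possible because $16L\le1/r\le\nu$. The words of different stretches are independent.

Consider an active slot containing at most two points. Each of its ordered labels has mean zero, because of the random sign. The product of two labels has mean zero, because $h$ integrates to zero on the slot. Its word therefore consists of fair coins.

Given $k$ points in a stretch, the word of the stretch is thus uniform except on the event that some active slot contains three points. This event has probability $\pi_k\le C\binom k3pL^2r^2$. The chi-square divergence of the word is then at most $2^k\pi_k^2$.

Average over $k$, which is Poisson with mean at most one, and sum over stretches. This gives $D\lesssim Nr^4/m^2$. By (IV.1), $M\gtrsim m^2/\lambda^4$. ∎

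## CHAPTER V. CONCLUSION

### V.1 Concluding Remarks

For independent scalar observations, with $m_0\le m\le n$ and no more observations than training samples, the cost of not knowing the distributions has been determined up to logarithmic factors. Each regime appears as a separate case in Chapter III.

i) With fewer training samples than the informed rule, the bins may have to be wider than the detail that rule uses. The number of observations falls as $\lambda^{-4}$.

ii) With somewhat more, the detail is resolved, but the groups containing it may be too weak to identify. The number falls as $\lambda^{-3}$.

iii) With more still, the groups are identified, but the signs of their bins remain uncertain. The number falls as $\lambda^{-1}$ until it reaches $m$.

The guarantee on wrong decisions holds in every regime and at every training size.

### V.2 Suggestions for Future Work

i) The powers of the logarithm have not been optimized, and the procedure has not been tested experimentally.

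ii) The cases $m>n$ and $M>N$ are not covered. There the observations themselves could serve as bin boundaries.

iii) Vector patterns are covered only after reduction to scalars by a fixed ordering function with continuous distributions. The corresponding trade-off when that function is learned remains to be found.
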